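# Mobile Edge Computing Network Control with Separable Power-Law Costs: Delay Versus Cost on Every Topology

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moving work between edge servers saves delay but costs resources. We determine how this tradeoff depends on the network under three assumptions. Each transmission or processing operation has its own convex cost, whose excess grows as the $p$-th power ($1\le p\le2$) of the deviation from the static optimum. The random inputs are independent and stay within a fixed number of standard deviations of their means. A packet may undergo several operations in one slot.

The tradeoff is then governed by one number $\Gamma$, the value of an explicit convex program. For $p>1$ and total arrival rate $\lambda$, the least delay at excess cost $\epsilon$ is $\Gamma/(\lambda\epsilon^{1/p})$. This holds up to a factor independent of network size, topology, rates and $\epsilon$, and up to an additive term that is at most one slot when there is no fading. The upper bound is attained by a centralized causal policy, while the lower bound covers policies that know the future. For $p=1$, the factor is $O(\sqrt{\log n})$ with $n$ queues, and $O(\sqrt{\log\log\Delta})$ when link prices are planar distances with aspect ratio $\Delta$. For $p>1$ and small $\epsilon$, a local cost assumption suffices, which admits capacity limits and one operation per slot.

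## I. Introduction

An edge server aggregates few users, so its load fluctuates considerably. The operator of a mobile edge computing (MEC) network can absorb a burst in three ways:

- *Queueing:* hold the packets, which adds delay;
- *Resource scaling:* process faster, which adds computation cost;
- *Load balancing:* forward packets to other servers, which adds transmission cost.

Cai, Llorca, Tulino and Molisch [1], building on [2], control these decisions jointly and prove an $[O(V),O(1/V)]$ delay–cost tradeoff. In their simulation, the last reduction in cost comes from giving up the links between servers, at a steep increase in delay. Their bounds do not say what those links are worth. For a given network and budget, what is the least possible delay?

Existing results answer parts of this question. Berry and Gallager [3] showed that a fading link with strictly convex cost needs delay $\Omega(\epsilon^{-1/2})$ at excess cost $\epsilon$. Neely [4] attained this order up to a logarithm for downlinks. Huang and Neely [5] attained it up to logarithms for general networks, allowing some packet drops. In these results the network is hidden in the constants. Network-independent ratios are known for speed scaling [6], but a multiplicative guarantee on total cost does not resolve a small excess cost.

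Geometry is explicit in Kanoria's work on dynamic matching [7], [8], which is the closest to ours. It finds the optimal order for uniform demand on a cube or an interval, and shows that foresight does not change that order. Exact asymptotics are known for static matching on the flat torus [9]. To our knowledge, no size-independent characterization is known for arbitrary topologies with heterogeneous prices and traffic.

We give one for networks with separable power-law costs and independent bounded inputs, as specified in Section II. Our contributions are as follows:

- We define a tradeoff index $\Gamma$ by a convex program, and prove that it bounds the delay of every policy from below, including policies with complete foresight.
- We construct a causal policy that meets this bound, up to a small additive term. The remaining factor is independent of the network for $p>1$. For linear prices it is $O(\sqrt{\log n})$ in general and $O(\sqrt{\log\log\Delta})$ in the plane.
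- We evaluate the index for rings and grids with quadratic costs, which quantifies the value of inter-server links.

Several ingredients are borrowed. Testing a transport problem against a truncated linear potential comes from the analysis of random matching [10]–[12]. The matrix geometric mean and its Riccati equation are classical [13], and place-holder packets appear in [5]. The new steps are to tune the potential to the network, and to impose the hard constraints of the problem without losing a factor that depends on its size.

## II. System Model

### A. Network and Service Model

There are $n$ queues and a sink, labeled $0$. A queue holds divisible packets of one service stage at one node. Following the delay weights of [1], we divide the amount of data at each stage by the product of the preceding scaling factors. In these units, both transmission and processing conserve flow.

An *operation* $e=(i,j)$ moves packets from queue $i$ to queue $j$ or to the sink. Let $b_e=\mathbf e_i-\mathbf e_j\in\mathbb R^n$, where $\mathbf e_0=0$. In slot $t$, the operation has a state $g_e(t)$, such as a channel gain. A signed flow $y$ costs $\varphi_e(y,g_e(t))\in[0,\infty]$, where $\varphi_e$ is convex in $y$ and vanishes at $y=0$.

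A flow is *allowed* if its cost is finite and, for an operation into the sink, $y\ge0$. For operations into the sink we formally set $\varphi_e(y,g)=0$ when $y<0$.

Queue $i$ receives $a_i(t)\ge0$ packets in slot $t$, with mean $\lambda_i$. Let $\lambda=\sum_i\lambda_i>0$. All arrivals and states are mutually independent, and identically distributed over time.

### B. Queueing System

Starting from $Q(0)=0$, the backlog evolves as
$$Q(t+1)=Q(t)+a(t)-\sum_e b_e\,y_e(t)\ \ge\ 0. \tag{1}$$
Thus a packet may undergo several operations within a slot. A policy is *causal* if $y(t)$ depends only on the inputs up to slot $t$. A *clairvoyant* policy may use all inputs, including future ones.

### C. Problem Formulation

The operation cost and the average delay are
$$\overline{h_1}=\limsup_{T\to\infty}\frac1T\sum_{t<T}\sum_e\mathbb E\,\varphi_e(y_e(t),g_e(t)),\qquad \overline{h_2}=\limsup_{T\to\infty}\frac1{\lambda T}\sum_{t<T}\mathbb E\,\mathbf 1^{\mathsf T}Q(t).$$

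We assume that the static problem has prices $\gamma\in\mathbb R^n$ and allowed flows $y_e^*(g)$, of finite total expected cost $h^*$, with two properties. First, $\sum_eb_e\mathbb E y_e^*=(\lambda_i)_i$. Second, the *excess cost*
$$\psi_e(u,g)=\varphi_e(y_e^*(g)+u,g)-\varphi_e(y_e^*(g),g)-u\,b_e^{\mathsf T}\gamma$$
is nonnegative whenever $y_e^*(g)+u$ is allowed. These are the usual optimality conditions, and $h^*$ is the minimum cost.

Let $D(\epsilon)$ be the infimum of $\overline{h_2}$ over causal policies with $\overline{h_1}\le h^*+\epsilon$. Let $D_{\rm cl}(\epsilon)\le D(\epsilon)$ be the corresponding infimum over clairvoyant policies.

Randomness enters through independent *sources* $\nu$:

- queue $i$ contributes $\zeta_i(t)=a_i(t)-\lambda_i$, in direction $b_i=\mathbf e_i$;
- operation $e$ contributes $\zeta_e(t)=\mathbb Ey_e^*-y_e^*(g_e(t))$, in direction $b_e$.

The *endpoints* of $\nu$ are the one or two queues on which $b_\nu$ is nonzero. Let $\sigma_\nu^2$ be the variance of $\zeta_\nu$, and discard sources with $\sigma_\nu=0$. We assume that at least one source remains. Put
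$$z(t)=\sum_\nu b_\nu\zeta_\nu(t),\qquad \Sigma=\sum_\nu\sigma_\nu^2b_\nu b_\nu^{\mathsf T},\qquad \bar\sigma=\sum_\nu\sigma_\nu .$$
In terms of the deviations $u_e=y_e-y_e^*(g_e)$, we have
$$Q(t+1)=Q(t)+z(t)-\sum_eb_eu_e(t), \tag{2}$$
$$\sum_e\varphi_e(y_e,g_e)=\sum_e\varphi_e(y_e^*,g_e)+\sum_e\psi_e(u_e,g_e)+\gamma^{\mathsf T}\sum_eb_eu_e. \tag{3}$$

We always assume (A1), together with either (A2) or (A2′).

**(A1)** There is $\beta\ge1$ such that $|\zeta_\nu(t)|\le\beta\sigma_\nu$ for every source.

**(A2)** Ignoring directions, the operations connect every queue to the sink. There are $p\in[1,2]$, $\rho\ge1$ and $c_e>0$ such that, in every state,
$$|c_eu|^p\le\psi_e(u,g)\le|\rho c_eu|^p. \tag{4}$$
The left inequality is required for allowed flows, and the right one for all real $u$.

**(A2′)** Here $p\in(1,2]$, and there are $u_0,c'>0$ such that every operation is of one of two kinds.

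- It is *adjustable* if, in every state, each deviation $|u|\le u_0$ is allowed and satisfies (4).
- It is *pinned* if $\psi_e(u,g)\ge c'|u|$ for all allowed flows.

Ignoring directions, the adjustable operations connect every queue to the sink.

*Remark 1.* The following systems satisfy the cost assumptions.

1. *Curved costs, arbitrary loads.* Suppose links are two-way, processors lead to the sink, and there is no fading. If $\varphi_e'(0)=0$ and $2c_e^2\le\varphi_e''\le2\rho^2c_e^2$, without capacity limits, then (A2) holds with $p=2$. To see this, extend the processor costs quadratically to $y<0$ and solve the static problem. Flows run toward lower prices, so conservation forces $\gamma\ge0$, and the processor flows are allowed.
2. *Linear prices, critical loading.* Suppose links cost $c_e|y|$. Server $i$ is provisioned for its mean load and sends overflow to the core cloud, so its cost is $c_0(y-\lambda_i)^+$. With $\gamma_i=c_0/2$, (A2) holds with $p=\rho=1$.
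3. *Service chains with capacity limits.* (A2′) with $p=2$ covers one-way operations with smooth, strongly convex costs and interior static flows. It also covers a Shannon-rate link whose optimal rate stays away from zero and from its peak in every state. An unused link with positive reduced cost is pinned.

*Remark 2.* Separability is a restriction relative to [1]. We do not cover different commodities competing for one processor or power budget, or nonconvex setup costs.

## III. MEC Network Tradeoff Index

Give each operation a weight $w_e>0$ and each queue a weight $m_i>0$. Under (A2′), only adjustable operations receive weights, and we set $w_e=0$ for the others. Define
$$L=\sum_ew_eb_eb_e^{\mathsf T},\qquad M=\operatorname{diag}(m),\qquad H=M^{1/2}\big(M^{-1/2}LM^{-1/2}\big)^{1/2}M^{1/2}.$$
The matrix $L$ is positive definite by connectivity, and $H$ is the geometric mean of $L$ and $M$.

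Let $q=p/(p-1)$ and $r=p/(2-p)$, either of which may be infinite. The *tradeoff index* is
$$\boxed{\ \Gamma=\inf\Big\{J(w,m):=\operatorname{tr}\big(\Sigma H^{-1}\big)\ :\ \sum_im_i\le1,\ \ \big\|(c_e^2w_e)_e\big\|_r\le1\Big\}.\ } \tag{5}$$
The vector $m$ distributes the backlog over the queues, and $w$ distributes the corrective flow over the operations. For $p=2$ one can take $w_e=c_e^{-2}$, so only $m$ has to be optimized.

We also use
$$\Theta=H^{-1},\qquad S=HM^{-1}=L\Theta,\qquad \Phi=\int_0^\infty e^{-tS}\,\Sigma\,e^{-tS^{\mathsf T}}dt,$$
$$x_i=\sqrt{\Phi_{ii}}\,/m_i,\qquad v_e=\big(b_e^{\mathsf T}\Theta\Phi\Theta b_e\big)^{1/2}.$$

**Proposition 1.**

1. The function $J$ is jointly convex and nonincreasing in $(w,m)$. In particular, (5) is a convex program.
2. The matrix $H$ has nonpositive off-diagonal entries, and $H\mathbf 1\ge0$.
3. There is a positive pair $(w,m)$, called *balanced*, such that
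$$\tfrac12\Gamma\le J\le\Gamma,\qquad \sum_im_i\le2,\qquad \|(c_e^2w_e)_e\|_r\le2, \tag{6}$$
$$\max_ix_i^2\le\tfrac12J,\qquad \|(v_e/c_e)_e\|_q^2\le\tfrac12J,\qquad \sum_ew_ev_e^2=\tfrac12J, \tag{7}$$
and $m_i\ge\sigma_\nu/(4\bar\sigma)$ whenever $i$ is an endpoint of $\nu$.

*Proof:* See Appendix A. ∎

From now on, $(w,m)$ is a fixed balanced pair.

The case $p=1$ involves two geometric parameters. Let $d(i,j)$ be the shortest-path distance between queues, with lengths $c_e$ and paths that avoid the sink.

- Let $\dim$ be the least number such that every ball of finite radius is covered by $2^{\dim}$ balls of half that radius.
- Let $N$ be the maximum, over $i$, of the number of nonempty annuli $\{j:2^{k-1}<d(i,j)\le2^k\}$, $k\in\mathbb Z$.

Then $\dim\le\log_2n$ and $N\le\min\{n,\,2+\log_2\Delta\}$. Here $\Delta$ is the ratio of the largest finite distance to the smallest positive distance. Define
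$$\Lambda=\begin{cases}\sqrt{p/(p-1)},&p>1,\\[2pt] \sqrt{1+\dim+\ln(1+N)},&p=1,\end{cases}\qquad\qquad D_0=\frac{\bar\sigma}{\beta\lambda}.$$

**Theorem 1.** Under (A1) and (A2), for every $\epsilon>0$,
$$D_{\rm cl}(\epsilon)+D_0\ \ge\ \frac{\Gamma}{C_\beta\,\Lambda\,\lambda\,\epsilon^{1/p}},$$
where $C_\beta$ depends only on $\beta$. Under (A1) and (A2′), the same bound holds for all $\epsilon$ below a positive threshold that depends on the network.

*Proof:* See Appendix B. ∎

The term $D_0$ accounts for fluctuations that can be absorbed within one slot. Since $-\lambda_i\le\zeta_i\le\beta\sigma_i$, we have $\mathbb E(\zeta_i+\lambda_i)(\beta\sigma_i-\zeta_i)\ge0$, which gives $\sigma_i\le\beta\lambda_i$. Hence $D_0\le1$ when there is no fading, that is, when arrivals are the only sources.

## IV. MEC Network Control

### A. Square-Root Prices

Let $X$ be the deviation of the backlog from a target level. Consider the prices $\Theta X$ and the flows $u_e=\alpha w_eb_e^{\mathsf T}\Theta X$, where $\alpha>0$ sets the speed. The resulting drift is $-\alpha SX$. Since $S^2=LM^{-1}$, this rule uses the square root of the usual diffusive drift.

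The linear rule has the right variances, but it can drive a queue negative. We therefore run a sequence of copies, called *layers*. Each layer has half the buffer and four times the speed of the previous one. As a queue in one layer nears its boundary, the adjacent sources are diverted to the next layer. The diverted variance decays fast enough to pay for the higher speeds.

### B. Layered Square-Root Algorithm

Set
$$\hat\beta=\beta\sqrt{\pi/2},\qquad \sqrt\alpha=\frac{\epsilon^{1/p}}{2\rho\hat\beta\sqrt J},\qquad B=16\hat\beta\sqrt{J/\alpha}, \tag{8}$$
and let $\chi(s)=\min\{1,(2-2|s|)^+\}$.

*1) Virtual input.* For each source $\nu$ and slot $t$:

- Draw a sign whose conditional mean is $\zeta_\nu(t)/(\beta\sigma_\nu)$.
- Draw an independent standard Brownian path of unit duration. Multiply it by $\pm\hat\beta\sigma_\nu$ so that its endpoint has the drawn sign.

Concatenating these paths gives a process $W_\nu$. The signs are unconditionally fair, so the $W_\nu$ are independent Brownian motions with variance rates $\hat\beta^2\sigma_\nu^2$. Moreover,
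$$\mathbb E\big[W_\nu(t+1)-W_\nu(t)\mid\zeta\big]=\zeta_\nu(t). \tag{9}$$

*2) Virtual layers.* Start from $X^k(0)=0$ and $\theta_\nu^0\equiv1$. For $k=0,1,\dots$, let
$$\chi_\nu^k=\prod_{i\text{ endpoint of }\nu}\chi\Big(\frac{X_i^k}{2^{-k}Bm_i}\Big),\qquad \theta_\nu^{k+1}=\theta_\nu^k(1-\chi_\nu^k),$$
$$dX^k=-4^k\alpha SX^k\,dt+\sum_\nu b_\nu\,\theta_\nu^k\chi_\nu^k\,dW_\nu. \tag{10}$$
Thus $\theta_\nu^k$ is the share of source $\nu$ offered to layer $k$. Define
$$X=\sum_kX^k,\qquad U_e=\sum_k4^k\alpha\,w_eb_e^{\mathsf T}\Theta X^k.$$

*3) Flow decision.* In slot $t$, plan the flow $y_e^*(g_e(t))+u_e(t)$, where
$$u_e(t)=\mathbb E\Big[\int_t^{t+1}U_e(s)\,ds\ \Big|\ \zeta(0),\dots,\zeta(t)\Big]. \tag{11}$$
The plan starts with $2Bm_i$ place-holder packets in queue $i$. A negative planned flow into the sink creates further place-holders. Only real packets are actually moved.

The algorithm is centralized and uses the input statistics. We make no claim about the running time needed to evaluate (11).

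### C. Performance Analysis

**Theorem 2.** Under (A1) and (A2), for every $\epsilon>0$, the algorithm is causal and achieves
$$\overline{h_1}\le h^*+\epsilon,\qquad \overline{h_2}\le\frac{202\,\rho\beta^2\,\Gamma}{\lambda\,\epsilon^{1/p}}.$$
Under (A1) and (A2′), a variant achieves the same bounds for all $\epsilon$ below a positive threshold that depends on the network. In this variant, each packet undergoes at most one operation per slot.

*Proof:* See Appendix C. ∎

Theorems 1 and 2 together give the following characterization.

**Corollary 1.** Assume (A1) and (A2), and suppose there is no fading. For every $\epsilon>0$, the three quantities
$$1+D(\epsilon),\qquad 1+D_{\rm cl}(\epsilon),\qquad 1+\frac{\Gamma}{\lambda\epsilon^{1/p}}$$
agree within a factor $C'_\beta\,\rho\Lambda$, where $C'_\beta$ depends only on $\beta$.

For $p>1$, this factor does not depend on the network. Perfect traffic prediction then reduces the delay, counted with one slot of service, by at most a constant factor. For $p=1$, we have $\Lambda=O(\sqrt{\log n})$ on every graph. If every pair of servers is joined at a price proportional to planar distance, then $\dim=O(1)$ and $\Lambda=O(\sqrt{\log\log\Delta})$.

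## V. Examples

Consider $n$ identical servers on a vertex-transitive graph with Laplacian eigenvalues $\mu_k$. Each server has arrivals of mean $\lambda_1$ and variance $\sigma^2$, and processing cost $(c_{\rm pr}y)^2$. Each link costs $(c_{\rm tr}y)^2$, where $c_{\rm tr}\le c_{\rm pr}$. Let $\epsilon_1=\epsilon/n$ be the budget per server.

By convexity and symmetry, $m_i=1/n$ is optimal in (5). Corollary 1 then gives, with constants depending only on $\beta$,
$$1+D\ \asymp\ 1+\frac{\sigma^2c_{\rm eff}}{\lambda_1\sqrt{\epsilon_1}},\qquad c_{\rm eff}=\frac1n\operatorname{tr}L^{-1/2}=\frac1n\sum_k\big(c_{\rm pr}^{-2}+c_{\rm tr}^{-2}\mu_k\big)^{-1/2}.$$
On a ring, $\mu_k\asymp(k/n)^2$ for $|k|\le n/2$. On a square torus, $\mu_k\asymp|k|^2/n$, where $k$ ranges over a centered square in $\mathbb Z^2$. Summing gives Table I.

**Table I. Effective price of absorbing fluctuations**

| Inter-server links | Order of $c_{\rm eff}$ |
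|---|---|
| None | $c_{\rm pr}$ |
| Ring | $c_{\rm pr}/n+c_{\rm tr}\ln\big(1+\min\{n,\ c_{\rm pr}/c_{\rm tr}\}\big)$ |
| Square torus | $c_{\rm pr}/n+c_{\rm tr}$ |

At a small budget, cutting the links of a grid therefore multiplies the optimal delay by a factor of order $\min\{n,\ c_{\rm pr}/c_{\rm tr}\}$. This is the counterpart, in our model, of the effect observed in [1].

The square root matters even among linear rules. Suppose each price is proportional to the local backlog, as in backpressure, so that $dX=-\alpha LX\,dt+\sigma\,dW$. At cost $\epsilon_1$ per server, the stationary standard deviation of each backlog is
$$\frac{\sigma^2}{2\sqrt{\epsilon_1}}\Big(\frac1n\operatorname{tr}L^{-1}\Big)^{1/2}.$$
The rule of Section IV-A replaces the last factor by $c_{\rm eff}$. On a long ring, these two factors have orders $\sqrt{c_{\rm pr}c_{\rm tr}}$ and $c_{\rm tr}\ln(1+c_{\rm pr}/c_{\rm tr})$, respectively.

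## VI. Conclusions

For separable power-law costs with $1<p\le2$ and independent bounded inputs, one convex program determines the delay–cost tradeoff on every topology, up to a network-independent factor and the additive term $D_0$. A causal policy attains it, so foresight has bounded value. For linear prices our bounds differ by the factor $\Lambda$, and we do not know whether it can be removed. Distributed implementation and resources shared among commodities also remain open.

## Appendix A: Proof of Proposition 1

*Part 1.* Diagonalizing $M^{-1/2}LM^{-1/2}$ gives
$$H^{-1}=\frac2\pi\int_0^\infty(L+\omega^2M)^{-1}\,d\omega.$$
The claim follows because matrix inversion is convex and decreasing on positive definite matrices.

*Part 2.* For large $s$, write $M^{-1}L=s(I-P)$, where $P$ is entrywise nonnegative and $P\mathbf 1\le\mathbf 1$. The binomial series gives
$$M^{-1}H=(M^{-1}L)^{1/2}=\sqrt s\,\Big(I-\sum_{k\ge1}t_kP^k\Big),\qquad t_k>0,\quad\sum_kt_k=1.$$
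Both claims follow.

*Part 3.* Differentiating the identity $\Theta L\Theta=M^{-1}$ gives
$$(d\Theta)S+S^{\mathsf T}d\Theta=d(M^{-1})-\Theta(dL)\Theta.$$
Multiply by $\Phi$, take the trace, and use $S\Phi+\Phi S^{\mathsf T}=\Sigma$. This yields
$$\partial J/\partial m_i=-x_i^2,\qquad \partial J/\partial w_e=-v_e^2.$$
Since $J$ is homogeneous of degree $-1/2$ in each of $m$ and $w$, it follows that $\sum_im_ix_i^2=\sum_ew_ev_e^2=J/2$.

Let $\mathcal F$ be the compact convex set of nonnegative pairs satisfying the constraints in (5). Fix a positive pair $(w^0,m^0)\in\mathcal F$ with
$$m_i^0=\frac1{2n}+\frac1{4\bar\sigma}\sum_{\nu:\ i\text{ endpoint of }\nu}\sigma_\nu.$$
Let $(w',m')\in\mathcal F$ minimize $J(w^0+w',m^0+m')$, and set $(w,m)=(w^0+w',m^0+m')$.

Monotonicity gives $J\le\Gamma$. The pair $(w,m)/2$ is feasible and has value $2J$, which gives the rest of (6).

By first-order optimality, every $(w'',m'')\in\mathcal F$ satisfies
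$$\sum_im_i''x_i^2\le\sum_im_i'x_i^2\le\tfrac12J,\qquad \sum_ew_e''v_e^2\le\sum_ew_e'v_e^2\le\tfrac12J.$$
The conjugate exponent of $r$ is $q/2$, so maximizing over $(w'',m'')$ gives (7). ∎

## Appendix B: Proof of Theorem 1

We construct a random potential that is correlated with the input but varies slowly in time and across operations. We then test (2) against it.

### 1) A linear potential

Fix $Y>0$, and in this appendix put $\alpha=J/Y^2$. Extend the inputs independently to negative times. Define
$$G(t)=\Theta e^{-\alpha|t|S},\qquad \bar G(k)=\int_0^1G(k+\tau)\,d\tau,\qquad f(t)=\sum_{s\in\mathbb Z}\bar G(t-s)\,z(s).$$
The process $f$ is stationary and centered. It is bounded because the kernel is summable.

Write $\operatorname{sd}$ for standard deviation. We have $\dot G(t)=\mp\alpha M^{-1}e^{-\alpha|t|S}$ and
$$\bar G(k+1)-\bar G(k)=\int_0^1\!\!\int_0^1\dot G(k+\tau+\tau')\,d\tau\,d\tau'.$$
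Jensen's inequality therefore gives
$$\operatorname{Var}\big(b_e^{\mathsf T}f(t)\big)\le\int_{\mathbb R}b_e^{\mathsf T}G\Sigma G^{\mathsf T}b_e=\frac{2v_e^2}\alpha,$$
$$\operatorname{Var}\big(f_i(t+1)-f_i(t)\big)\le\int_{\mathbb R}(\dot G\Sigma\dot G^{\mathsf T})_{ii}=2\alpha x_i^2.$$
By (7),
$$\Big\|\big(\operatorname{sd}(b_e^{\mathsf T}f(t))/c_e\big)_e\Big\|_q\le Y,\qquad \operatorname{sd}\big(f_i(t+1)-f_i(t)\big)\le J/Y. \tag{12}$$

Let $R_\nu=b_\nu^{\mathsf T}\Theta b_\nu$ and $\bar R_\nu=b_\nu^{\mathsf T}\bar G(0)b_\nu$, so that $\sum_\nu\sigma_\nu^2R_\nu=J$. With $\hat S=(M^{-1/2}LM^{-1/2})^{1/2}$, we have
$$G(t)=M^{-1/2}\hat S^{-1}e^{-\alpha|t|\hat S}M^{-1/2}.$$
Hence $G(t)$ is symmetric and $\Theta-\alpha|t|M^{-1}\preceq G(t)\preceq\Theta$. Balance gives $b_\nu^{\mathsf T}M^{-1}b_\nu\le8\bar\sigma/\sigma_\nu$, so
$$\bar R_\nu\le R_\nu,\qquad \sum_\nu\sigma_\nu^2\bar R_\nu\ge J-4\alpha\bar\sigma^2. \tag{13}$$

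We also need the following property.

**(R)** All entries of the vectors $\bar G(k)b_\nu$, $k\in\mathbb Z$, lie in one interval of length $R_\nu$ that contains $0$.

By Proposition 1, $H$ is the Laplacian of an electrical network grounded at the sink. This network is connected because $H$ is positive definite. If $b_\nu=\mathbf e_i-\mathbf e_j$, possibly with $j=0$, then $\phi=\Theta b_\nu$ is the potential of a unit current from $i$ to $j$. By the maximum principle, all its values, including $\phi_0=0$, lie in $[\phi_j,\phi_i]$. This interval has length $R_\nu$.

Finally, $G(t)b_\nu=e^{-\alpha|t|M^{-1}H}\phi$, and this matrix exponential is nonnegative with row sums at most one. This proves (R).

### 2) Truncation

Put $\delta=1/(64\beta^2)$ and fix a horizon $T$.

**Lemma 1.** There are a constant $A\ge\beta$, depending only on $\beta$, and a deterministic map $f\mapsto\tilde f$ that fixes the zero field and has the following properties on $0\le t<T$.

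- (a) $|\tilde f_i(t+1)-\tilde f_i(t)|\le AJ/Y$.
- (b) $\big(\frac1T\sum_{t,e}\mathbb E|b_e^{\mathsf T}\tilde f(t)/c_e|^q\big)^{1/q}\le A\Lambda Y$. For $q=\infty$, the left side is a supremum.
- (c) If all entries of $f-f'$ lie in an interval containing $0$, then all entries of $\tilde f-\tilde f'$ lie in the same interval.
- (d) $\mathbb P\big(\tilde f_i(t)\ne f_i(t)\big)\le\delta/2$.

*Proof:* The maximal ergodic inequality states that a stationary nonnegative sequence $Z_s$ satisfies
$$\mathbb P\Big(\sup_{k\ge1}\frac1k\sum_{s=0}^{k-1}Z_s>x\Big)\le\frac{\mathbb EZ_0}x.$$
Apply it to the squared increments of $f_i$, in both time directions. By (12), for every $x>0$,
$$\mathbb P\big(\exists s:\ |f_i(s)-f_i(t)|>x(J/Y)|s-t|\big)\le2/x^2. \tag{14}$$

*Case $p>1$.* Let $\Pi$ be the Euclidean projection of $\mathbb R^T$ onto the polyhedron of sequences whose increments have magnitude at most $AJ/Y$. Set $\tilde f_i=\Pi f_i$. This gives (a).

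The map $\Pi$ is continuous and piecewise affine. On each piece, its linear part is the orthogonal projection onto the direction space of a face. Such a projection averages over blocks of consecutive times. Integrating along the segment between two sequences $\xi$ and $\xi'$ gives
$$\Pi\xi-\Pi\xi'=P(\xi-\xi')\quad\text{for some doubly stochastic }P.$$
This proves (c). It also shows that $\Pi$ preserves order and is nonexpansive in $\ell_q$.

The same $\Pi$ is used at every queue, and $\Pi0=0$. Therefore
$$\sum_t|b_e^{\mathsf T}\tilde f(t)|^q\le\sum_t|b_e^{\mathsf T}f(t)|^q.$$
Each $\zeta_\nu(s)$ is the conditional mean of a fair sign times $\beta\sigma_\nu$. Jensen's and Khintchine's inequalities thus give
$$\|b_e^{\mathsf T}f(t)\|_{L^q}\le\beta\sqrt q\,\operatorname{sd}(b_e^{\mathsf T}f(t)).$$
Now (b) follows from (12).

Outside the event in (14) with $x=A$, the sequence $f_i$ lies between the two sequences $f_i(t)\pm(AJ/Y)|\cdot-t|$. Both are fixed by $\Pi$, so $\tilde f_i(t)=f_i(t)$. This proves (d) when $A\ge16\beta$.

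*Case $p=1$.* Let $d_0(i)$ be the distance from $i$ to the sink. Define
$$\hat f_i(t)=\max_{j,\,s}\big\{f_j(s)-A\Lambda Yd(i,j)-(AJ/Y)|s-t|\big\},$$
and obtain $\tilde f_i(t)$ by clipping $\hat f_i(t)$ to $[-A\Lambda Yd_0(i),\,A\Lambda Yd_0(i)]$.

The function $d_0$ is $1$-Lipschitz for $d$, and maxima and minima preserve Lipschitz bounds. This gives (a) and (b). Both steps have property (c).

To prove (d), note that by (12), (A1) and Hoeffding's inequality, $f$ has sub-Gaussian increments with parameter $\beta\varrho$, where
$$\varrho\big((i,t),(j,s)\big)=Yd(i,j)+(J/Y)|s-t|.$$
We use Dudley's tail bound [14, Thm. 8.1.6]. With probability at least $1-2e^{-x^2}$, the oscillation of such a process on a set is at most
$$C\beta\Big(\int_0^\infty\sqrt{\ln\mathcal N(\eta)}\,d\eta+x\operatorname{diam}\Big).$$
Here $\mathcal N(\eta)$ is the covering number of the set in $\varrho$, and $C$ denotes an absolute constant.

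Fix $(i,t)$, a nonempty annulus of index $k$ around $i$, and an integer $l\ge0$. Consider the pairs $(j,s)$ with
$$d(i,j)\le2^k,\qquad l\le\frac{J|s-t|}{2^kY^2}<l+1.$$
They form two sets of diameter at most $3\cdot2^kY$. For $\eta\le1$, each set is covered by $(C/\eta)^{1+\dim}$ balls of radius $\eta2^kY$. With probability at least $1-4e^{-x^2}$, all these pairs therefore satisfy
$$f_j(s)-f_i(s)\le C\beta\,2^kY\big(\sqrt{1+\dim}+x\big).$$

Take $x=l+\sqrt{\ln(32(1+N)/\delta)}$. Summed over $k$ and $l$, the failure probabilities are at most $\delta/4$. Outside these failures, and for $A$ sufficiently large in terms of $\beta$,
$$f_j(s)-f_i(s)\le A\Lambda Yd(i,j)+\tfrac12(AJ/Y)|s-t|\qquad\text{for all }j,s.$$
Combining this with (14) for $x=A/2$ gives $\hat f_i(t)=f_i(t)$, except with probability $\delta/4+8/A^2$.

Finally, (12) gives $\operatorname{sd}f_i(t)\le Yd_0(i)$. So $f_i(t)$ lies outside the clipping interval with probability at most $1/A^2$. For large $A$, the total is at most $\delta/2$. ∎

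### 3) The correlation survives truncation

Replace $\zeta=\zeta_\nu(t)$ by an independent copy $\zeta'$, and denote the resulting fields by $f'$ and $\tilde f'$. Then
$$\mathbb E\big[\zeta\,b_\nu^{\mathsf T}\tilde f(t)\big]=\tfrac12\,\mathbb E\big[(\zeta-\zeta')\,b_\nu^{\mathsf T}(\tilde f(t)-\tilde f'(t))\big].$$

By (d), with probability at least $1-4\delta$, neither field is changed by truncation at the endpoints of $\nu$ at time $t$. On this event, the product on the right equals $(\zeta-\zeta')^2\bar R_\nu$. By (R) and (c), it is always at least $-(\zeta-\zeta')^2R_\nu$.

Since $|\zeta-\zeta'|\le2\beta\sigma_\nu$, we obtain
$$\mathbb E\big[\zeta\,b_\nu^{\mathsf T}\tilde f(t)\big]\ge\sigma_\nu^2\big(\bar R_\nu-16\beta^2\delta R_\nu\big).$$
Summing over $\nu$ and using (13),
$$\mathbb E\,z(t)^{\mathsf T}\tilde f(t)\ge\tfrac34J-4J\bar\sigma^2/Y^2. \tag{15}$$

### 4) Testing a policy

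Take any clairvoyant policy with $\overline{h_1}\le h^*+\epsilon$ and $\overline{h_2}<\infty$. There is a sequence of horizons $T\to\infty$ along which $\mathbb EQ(T)$ is bounded. Along this sequence, (2) and (3) give
$$\limsup\frac1T\sum_{t<T}\sum_e\mathbb E\,\psi_e(u_e(t),g_e(t))\le\epsilon. \tag{16}$$

Multiply (2) by $\tilde f(t)$ and sum by parts. By (a) and $Q\ge0$,
$$\sum_{t<T}z(t)^{\mathsf T}\tilde f(t)\le\sum_{t<T}\sum_eu_e(t)\,b_e^{\mathsf T}\tilde f(t)+\frac{AJ}Y\sum_{t<T}\mathbf 1^{\mathsf T}Q(t)+\tilde f(T-1)^{\mathsf T}Q(T).$$
This inequality holds on every sample path, so causality plays no role.

By (c), $\tilde f$ is bounded uniformly in $T$. The last term therefore vanishes after taking expectations and dividing by $T$. Hölder's inequality, together with (4), (b), (15) and (16), gives
$$\tfrac34J-\frac{4J\bar\sigma^2}{Y^2}\le A\Lambda Y\epsilon^{1/p}+\frac{AJ}Y\,\lambda\overline{h_2}. \tag{17}$$

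Choose $Y=J/(8A\Lambda\epsilon^{1/p})$, so that the first term on the right is $J/8$. If $Y\ge4\bar\sigma$, then (17) gives $\lambda\overline{h_2}\ge3Y/(8A)$. If $Y<4\bar\sigma$, then $\lambda D_0=\bar\sigma/\beta\ge Y/(4A)$. In both cases,
$$\lambda(\overline{h_2}+D_0)\ge\frac Y{4A}\ge\frac{\Gamma}{64A^2\Lambda\,\epsilon^{1/p}}. \tag{18}$$

### 5) The local assumption

Under (A2′), fix the network and let $\epsilon\to0$. Apply Lemma 1 to the adjustable operations, and then clip $\tilde f$ to $[-F,F]$, where $F=\epsilon^{-(1+1/p)/2}$. Clipping preserves (a)–(c).

By connectivity and (12), $\operatorname{sd}f_i(t)=O(\epsilon^{-1/p})=o(F)$. Hence (d) eventually holds with $\delta$ in place of $\delta/2$, which is all that (15) requires.

Consider deviations on pinned operations, and deviations larger than $u_0$ on adjustable ones. By convexity, these satisfy $|u|=O(\psi_e(u,g))$. By (16), their contribution to the right side of (17) is $O(\epsilon F)=o(1)$. All other deviations obey (4). Since $3/8>1/4$, (18) still holds for small $\epsilon$. ∎

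## Appendix C: Proof of Theorem 2

Any finite number of initial layers of (10) forms a system with Lipschitz coefficients, so it has a unique strong solution. Stochastic integrals are taken in the filtration of the $W_\nu$.

### 1) Each layer stays within its buffer

Let $Z=M^{-1}X^k-2^{-k}B\mathbf 1$. The noise driving $Z_i$ vanishes whenever $Z_i\ge0$. Itô's formula, applied to a function with Lipschitz derivative, therefore gives
$$d\sum_im_i(Z_i^+)^2=-2\cdot4^k\alpha\,(Z^+)^{\mathsf T}H\big(Z+2^{-k}B\mathbf 1\big)\,dt.$$
By Proposition 1, $H\mathbf 1\ge0$ and $(Z^+)^{\mathsf T}HZ\ge(Z^+)^{\mathsf T}HZ^+\ge0$. The right side is thus nonpositive, and $Z^+\equiv0$. The same argument applies to $-X^k$. Hence
$$|X_i^k|\le2^{-k}Bm_i,\qquad |X_i|\le2Bm_i. \tag{19}$$

### 2) The diverted variance decays

We show by induction that $\mathbb E\,\theta_\nu^k(t)^2\le64^{-k}$ for all $\nu$ and $t$. This is clear for $k=0$.

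Suppose it holds for $k$. Solving (10) by variation of constants shows that $X^k(t)$ has mean zero. Since the $W_\nu$ are independent, the Itô isometry gives
$$\operatorname{Cov}X^k(t)\preceq\frac{64^{-k}\hat\beta^2}{4^k\alpha}\,\Phi. \tag{20}$$
By Chebyshev's inequality, (7) and (8),
$$\mathbb P\big(|X_i^k(t)|>\tfrac12\,2^{-k}Bm_i\big)\le\frac{4\cdot64^{-k}\hat\beta^2x_i^2}{\alpha B^2}\le\frac{64^{-k}}{128}.$$
The share $\theta_\nu^{k+1}$ lies in $[0,1]$, and it vanishes unless this event occurs at an endpoint of $\nu$. There are at most two endpoints, which completes the induction.

### 3) Cost and backlog of the plan

By (20),
$$\|U_e(t)\|_{L^2}\le\sum_k4^{-k}\hat\beta\sqrt\alpha\,w_ev_e=\tfrac43\hat\beta\sqrt\alpha\,w_ev_e. \tag{21}$$
We have $\sum_{k<K}\theta_\nu^k\chi_\nu^k=1-\theta_\nu^K$, which tends to $1$ in $L^2$. Summing (10) over the layers therefore gives
$$dX=-\sum_eb_eU_e\,dt+\sum_\nu b_\nu\,dW_\nu.$$

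The virtual system up to time $t$ depends only on $\zeta(0),\dots,\zeta(t-1)$ and on auxiliary randomness. Condition on $\zeta$ and use (9). The planned backlog
$$\hat Q(t)=2Bm+\mathbb E[X(t)\mid\zeta]$$
then satisfies (2) with the causal flows (11). It is nonnegative by (19). Its expected total is
$$2B\sum_im_i\le4B=64\pi\rho\beta^2J\epsilon^{-1/p},$$
and $64\pi<202$.

The deviations $u_e(t)$ have mean zero, and they obey the bound (21) by Jensen's inequality. Since $1/p=1/(2r)+1/2$, Hölder's inequality with (6) and (7) gives
$$\|(c_ew_ev_e)_e\|_p\le\|(c_e^2w_e)_e\|_r^{1/2}\Big(\sum_ew_ev_e^2\Big)^{1/2}\le\sqrt J.$$
Using (3), (4) and $p\le2$, the expected planned cost per slot is at most
$$h^*+\big(\tfrac43\rho\hat\beta\sqrt{\alpha J}\big)^p\le h^*+\tfrac23\epsilon. \tag{22}$$

### 4) Removing the place-holders

In each slot, treat negative flows into the sink as injections of place-holders. Decompose the remaining flow into cycles and paths, where each path starts at a queue with positive net outflow. Discard the cycles. At each starting queue, load the paths with as many real packets as are available.

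By induction, the real backlog never exceeds $\hat Q$. Each real flow has the sign of its planned flow and no greater magnitude. It is therefore allowed and costs no more. This proves the theorem under (A2).

### 5) The local assumption

Under (A2′), fix the network and let $\epsilon\to0$. Constants in this step may depend on the network.

By (8) and (19), layer $k$ contributes at most $C_1 2^k\epsilon^{1/p}$ to any $|U_e|$. Use only the layers $k<K$, where $K$ is the largest integer with $C_1 2^K\epsilon^{1/p}\le u_0/2$. Then $|u_e(t)|\le u_0/2$. The input left unabsorbed is
$$\tilde z(t)=\mathbb E\Big[\sum_\nu b_\nu\int_t^{t+1}\theta_\nu^K\,dW_\nu\ \Big|\ \zeta\Big].$$
This is a causal martingale difference sequence, and $\mathbb E|\tilde z(t)|^2=O(64^{-K})=O(\epsilon^{6/p})$.

Let $u_1=u_0/(2n)$, and place this input in side queues
$$Z_i(t+1)=\big(Z_i(t)+\tilde z_i(t)-u_1\big)^+,\qquad Z_i(0)=0.$$
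Cover any deficit $(Z_i+\tilde z_i)^-$ by place-holders. Send the drained amount $\min\{(Z_i+\tilde z_i)^+,u_1\}$ to the sink, as an additional deviation along a fixed simple path of adjustable operations. All total deviations remain within $u_0$.

The recursion satisfies
$$Z_i(t+1)^2+2u_1Z_i(t+1)\le\big(Z_i(t)+\tilde z_i(t)\big)^2.$$
Taking expectations and telescoping shows that the average side backlog is $O(\epsilon^{6/p})$. The average drained flow is at most the average of $\mathbb E|\tilde z_i(t)|$. By (3) and (4), it adds $O(\epsilon^{3/p})=o(\epsilon)$ to the bound (22).

Finally, all planned flows are now bounded uniformly in $\epsilon$. Add to each queue a constant number of place-holders that exceeds its largest planned outflow in a slot. The plan can then be executed using only packets present at the start of each slot, with one operation per packet. Each queue fills its planned flows with real packets first, so the real cost and backlog are again at most the planned ones. The extra $O(1)$ backlog is absorbed by the gap between $64\pi$ and $202$ when $\epsilon$ is small. ∎
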